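\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\silu}{silu}
\DeclareMathOperator{\tr}{tr}

\title{Stable Identifiability and Polynomial Observability\\ of Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the outputs of a deep Transformer must be known in order to determine its weights. The model is a LLaMA-style decoder on continuous inputs, and its depth may be any polynomial in its width. Perturb arbitrary polynomially bounded weights by Gaussian noise of inverse-polynomial size. We prove that, with high probability, every bounded network of the same architecture with root-mean-square output error $\varepsilon$ has the same heads and neurons, in the same blocks, up to error $\mathrm{poly}\cdot\varepsilon$. The prompts may follow any Gaussian-smoothed law that gives enough mass to unsaturated prompts of polynomially large norm, and we show that a norm condition of this kind is necessary. A Taylor jet of bounded order suffices, and every nonzero Fisher eigenvalue is at least inverse polynomial. For several input laws, including independent Student entries, we recover the weights from noisy random examples in polynomial time and at the parametric rate, even when only sampled tokens are observed.
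\end{abstract}
\tableofcontents

\section{Introduction}

If two neural networks behave almost alike, must they be built almost alike? Identifiability theorems answer the version of this question in which the behaviors agree exactly. They are now available for deep unnormalized attention \cite{henry}, for deep softmax attention \cite{konda1}, and for complete LLaMA-style decoders \cite{konda2}. They do not bound the accuracy that an observer needs.

An audit, a distillation run, or a held-out loss certifies only approximate agreement, and the gap can be enormous. Konda \cite{konda1} showed that the last layer of a pure softmax stack of depth $D$ first appears at Taylor order $2\cdot3^{D-1}+1$. Its Jacobian singular values vanish to order $2\cdot3^{D-1}-1$ in the scale of the query and key factors. That paper leaves open the corresponding analysis for skip connections, masks, and multiple heads, as well as the design of efficient input banks. The later theorem for decoders \cite{konda2} explicitly leaves stability aside.

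Our main result is a stability theorem for the complete decoder, with a constant that is polynomial in both width and depth. Theorem~\ref{thm:stable} bounds the distance between two sets of effective weights by a polynomial times the $L^2$ distance between their outputs. One network has arbitrary bounded weights subjected to a small random perturbation. The other is any bounded network of the same architecture. It may be degenerate, and it need not be close to the first. The prompts must reach polynomially large norm, and Proposition~\ref{prop:scale} shows that this requirement cannot be dropped.

We then turn to finite observations. Theorem~\ref{thm:jet} recovers all weights from one Taylor jet of bounded order. Theorem~\ref{thm:learn} recovers them in polynomial time from random examples with noisy labels, and Corollary~\ref{cor:tokens} does so from sampled tokens. Theorem~\ref{thm:spectrum} bounds every positive singular value of the native Jacobian from below. As long as the depth is polynomial in the width, none of the exponents grows with it.

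A proof that removes one layer at a time loses a factor at each layer. Our argument treats all layers together in five steps. At large input norm, the leading correction to the output is a sum over all heads and neurons \cite{lin,konda2}. We restrict it to a complex affine subspace on which normalization is the identity. There, heads and neurons take a common form: a hyperbolic tangent of an affine function, multiplied by a polynomial. The random perturbation provides differential operators of bounded order that isolate any one of these terms, or any product of two. The single terms give the weights, and the products give their positions in the network.

\section{Effective parameters and stable identification}\label{sec:model}

Fix a width $d\ge10$ and a depth $D\ge1$. Each block has an attention sublayer with $H\ge1$ heads, followed by a feed-forward sublayer with $m\ge1$ neurons. Sublayers read the residual stream through
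\[
\hat x=x/\sqrt{|x|^2+\varepsilon_0},\qquad \varepsilon_0>0 .
\]
This is RMSNorm, with its gains and constant factors absorbed into the weights.

A head $h$ has weights $Q_h,K_h,V_h\in\mathbb R^{r\times d}$ and $O_h\in\mathbb R^{d\times r}$. The heads of a block form $G$ groups of equal size, and each group shares $K_h$ and $V_h$. A known orthogonal matrix $\Gamma\in\mathbb R^{r\times r}$ encodes rotary positions. The choices $G=H$ and $\Gamma=I$ are allowed. A neuron $j$ has weights $g_j,v_j,o_j\in\mathbb R^d$. Put
\[
A_h^{(t)}=Q_h^\top\Gamma^tK_h,\qquad W_h=O_hV_h,\qquad W_j=o_jv_j^\top .
\]
With $\silu(t)=t/(1+e^{-t})$, the two sublayers update the token at position $a$ by
\begin{equation}\label{eq:model}
x_a\leftarrow x_a+\sum_hW_h
\frac{\sum_{c\le a}\exp(\hat x_a^\top A_h^{(a-c)}\hat x_c)\,\hat x_c}
{\sum_{c\le a}\exp(\hat x_a^\top A_h^{(a-c)}\hat x_c)},
\qquad
x_a\leftarrow x_a+\sum_j\silu(g_j\cdot\hat x_a)W_j\hat x_a .
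\end{equation}
The output is the normalized stream after the last block. We call heads and neurons \emph{units}.

Let $\theta$ collect the native weights. The \emph{effective tuple} $\eta=\pi(\theta)$ lists, block by block, $(A_h^{(0)},A_h^{(1)},W_h)$ for each head and $(g_j,W_j)$ for each neuron. When $Q_h$ and $K_h$ have rank $r$, we have $A_h^{(t+1)}=A_h^{(1)}(A_h^{(0)})^+A_h^{(t)}$, so $\eta$ determines the network on prompts of every length. We observe only prompts $X=(x_1,x_2)$ of length two, or equivalently the first two positions of longer prompts. Their output $F_\eta(X)=(F_1,F_2)$ is defined for arbitrary matrices in the entries of $\eta$.

The norm $|\cdot|$ is the Euclidean norm of all entries or coefficients. We set
\[
\dist(\eta,\tilde\eta)=\min|\eta-\tilde\eta'|,
\]
where $\tilde\eta'$ runs over the tuples obtained from $\tilde\eta$ by permuting heads, and neurons, \emph{within} each block.

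We fix a constant $\kappa$ and assume
\begin{equation}\label{eq:sizes}
2r\le d,\qquad H<d/2,\qquad H/G\le r,\qquad m\le d^3/50,\qquad N:=D(H+m)\le d^\kappa .
\end{equation}
One number $B\ge\max(d,\varepsilon_0)$ controls all other sizes. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change between occurrences. We use three terms.
\begin{itemize}
\item The weights are \emph{smoothed} if their entries are independent Gaussians, with arbitrary means and with standard deviations at least $1/B$.
\item They are \emph{bounded} if $|\theta|<B$.
\item They are \emph{unsaturated} at a prompt with token directions $b=x_1/|x_1|$ and $b'=x_2/|x_2|$ if the numbers
\begin{equation}\label{eq:offsets}
z_j=g_j\cdot b,\qquad z_h=b'^\top A_h^{(1)}b-b'^\top A_h^{(0)}b'
\end{equation}
all have absolute value at most $\log B$.
\end{itemize}
A trained network with a small Gaussian perturbation is smoothed. The usual Gaussian initialization has all three properties with high probability, at any fixed prompt, with $B$ polynomial in $d$.

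\begin{theorem}[Global polynomial stability]\label{thm:stable}
Let $X_0$ have an arbitrary law on two-token prompts, and let $\mu$ be the law of $X_0+Z$, with $Z$ an independent standard Gaussian. Let $\rho\ge B^C$. Call $X_0$ large if both of its tokens have norm in $[\rho,2\rho]$, and suppose this has probability $q>0$.

For smoothed weights $\theta$, the following holds outside an event of probability $4/B$. If $\theta$ is bounded, and is unsaturated at $X_0$ with probability at least $1/2$ given that $X_0$ is large, then every bounded $\tilde\theta$ satisfies
\begin{equation}\label{eq:stable}
\dist(\eta,\tilde\eta)\le\rho^Cq^{-1/2}\,\|F_\eta-F_{\tilde\eta}\|_{L^2(\mu)},
\qquad \eta=\pi(\theta),\quad\tilde\eta=\pi(\tilde\theta).
\end{equation}
\end{theorem}

When $B$, $\rho$, and $1/q$ are polynomial in $d$, so is the constant in \eqref{eq:stable}. For example, $\mu$ may be an isotropic Gaussian of suitable polynomial variance. The prompt $X_0$ may also be embedded text from any fixed corpus, scaled to norm $\rho$, or a single fixed prompt. In each case, inverse-polynomial agreement of the outputs forces agreement of every head and neuron, together with its block. The proof is in Appendix~\ref{app:observations}.

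\section{Parameter identification by a finite jet at infinity}\label{sec:jet}

Fix unit vectors $b,b'$ and write the two tokens as
\begin{equation}\label{eq:chart}
x_1=\frac{b+u}{s},\qquad x_2=\frac{b'+u'}{s'},\qquad u\perp b,\quad u'\perp b' .
\end{equation}
The output is analytic in $w=(s,u,s',u')$ at $w=0$ (Lemma~\ref{lem:analytic}). Let $T_K(\eta)$ be its array of Taylor coefficients there, through total degree $K$.

\begin{theorem}[Stable identification at bounded order]\label{thm:jet}
There is $K$, depending only on $\kappa$, such that the following holds for smoothed $\theta$ outside an event of probability $1/B$. If $\theta$ is bounded and unsaturated at $(b,b')$, then every bounded $\tilde\theta$ satisfies
\begin{equation}\label{eq:jet}
\dist(\eta,\tilde\eta)\le B^C\,|T_K(\eta)-T_K(\tilde\eta)| .
\end{equation}
Moreover, given $0<\gamma\le B^{-C}$ and an array within $\gamma$ of $T_K(\eta)$, an algorithm finds an effective tuple within distance $B^C\gamma$ of $\eta$, in time polynomial in $B$ and $1/\gamma$.
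\end{theorem}

Time counts arithmetic operations and evaluations of elementary functions. The algorithm knows the architecture and $B$, and it has no information about the means of the weights.

\subsection{Simultaneous isolation of the units}

Put $\tau(t)=\tanh(t/2)$ and $\Pi_y=I-yy^\top$. Let $y=(b+u)/\sqrt{1+u\cdot u}$ and $y'=(b'+u')/\sqrt{1+u'\cdot u'}$ be the token directions. The \emph{gates} of the units are
\[
\sigma_j=g_j\cdot y,\qquad \sigma_h=y'^\top A_h^{(1)}y-y'^\top A_h^{(0)}y' .
\]
A head adds $W_hy$ at the first position. A neuron, and a head at the second position, add
\begin{equation}\label{eq:updates}
f_j(y)=\tfrac12\bigl(1+\tau(\sigma_j)\bigr)\sigma_jW_jy,\qquad
f_h(y,y')=\tfrac12W_h(y+y')+\tfrac12\tau(\sigma_h)W_h(y-y').
\end{equation}
Write $i\prec h$ if unit $i$ lies in a strictly earlier block than $h$. The jet of $F_\eta$ contains the jets of three functions, derived in Appendix~\ref{app:expansion}:
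\begin{equation}\label{eq:three}
\begin{gathered}
\Phi=\Pi_y\Bigl(\sum_hW_hy+\sum_jf_j(y)\Bigr),\qquad
\Psi=\Pi_{y'}\Bigl(\sum_hf_h(y,y')+\sum_jf_j(y')\Bigr),\\
\Omega=\Pi_{y'}\sum_hD_yf_h(y,y')\Bigl[\Pi_y\Bigl(\sum_{h'\prec h}W_{h'}y+\sum_{j\prec h}f_j(y)\Bigr)\Bigr].
\end{gathered}
\end{equation}
The unrestricted sums run over all blocks. Thus $\Phi$ and $\Psi$ see the units without their order, while $\Omega$ records which updates each head has read. This division of roles is due to Lin et al.\ \cite{lin} and also appears in \cite{konda2}.

The difficulty is to separate up to $d^\kappa$ units, and all their pairs, with only polynomial loss. Taylor coefficients may be evaluated in complex directions. If $u$ ranges over a complex subspace on which $u\cdot u=0$, then $y=b+u$. With $u'=0$, every gate becomes an affine function $z_i+\ell_i$, so we can use differential operators with constant coefficients.

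A dimension count gives a polynomial $p_i$ of bounded degree that vanishes on every plane spanned by two of the forms $\ell_{i'}$ with $i'\ne i$. It is chosen without looking at $\ell_i$, so the perturbation keeps $p_i(\ell_i)$ away from zero. A bounded power of $(p_ip_{i'})(\partial)$ then removes every term except the one containing both gates $i$ and $i'$. What remains is a problem in two variables, which we solve using the poles of $\tau$. Appendices~\ref{app:regular}--\ref{app:decoder} carry this out.

\section{Recovery from noisy examples}\label{sec:learning}

Theorem~\ref{thm:jet} gives an efficient estimator whenever random prompts fall near one large prompt often enough.

\begin{theorem}[Polynomial-time recovery]\label{thm:learn}
Let $X_0$ be a known prompt with token norms in $[\rho,2\rho]$, where $\rho\ge B^C$. Suppose a law $\mu$ gives mass $q>0$ to the box $X_0+[-B,B]^{2d}$, and that conditionally on this box the coordinates are independent with densities at most $B$. We observe independent examples $(X,Y)$ with
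\[
X\sim\mu,\qquad \mathbb E[Y\mid X]=F_\eta(X),\qquad \mathbb E\bigl[|Y-F_\eta(X)|^2\mid X\bigr]\le B^2 .
\]
For smoothed $\theta$, the following holds outside an event of probability $1/B$. If $\theta$ is bounded and unsaturated at $X_0$, and $0<\varepsilon<1$, then from
\[
M=\lceil\rho^Cq^{-1}\varepsilon^{-2}\rceil
\]
examples an algorithm finds $\hat\eta$ with $\dist(\hat\eta,\eta)\le\varepsilon$. It runs in time polynomial in $M$ and succeeds with probability at least $1-1/B$.
\end{theorem}

The Gaussian law $N(X_0,I)$ has $q\ge1/2$. Prompts with independent Student entries, with a fixed number of degrees of freedom at least one, have $q\ge\rho^{-O(1)}$ at $X_0=(\rho e_1,\rho e_1)$. Under this one fixed law, therefore, smoothed, bounded, unsaturated decoders of polynomial depth can be learned in polynomial time, with noisy labels and no chosen queries.

The final stream need not be visible. Let $L$ be an unknown unembedding with at most $B$ rows, normalized by $\mathbf 1^\top L=0$. Assume $|L|<B$ and $|Lx|\ge|x|/B$ for all $x$. The next-token laws are $\mathsf p_a=\operatorname{softmax}(LF_a)$ for $a=1,2$. Add the entries of $Lb$ and $Lb'$ to the list \eqref{eq:offsets}.

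\begin{corollary}[Log loss and sampled tokens]\label{cor:tokens}
In the setting of Theorem~\ref{thm:stable}, every bounded $\tilde\theta$ and every $\tilde L$ with $\mathbf 1^\top\tilde L=0$ and $|\tilde L|<B$ satisfy
\[
\dist(\eta,\tilde\eta)^2+|L-\tilde L|^2\le\rho^Cq^{-1}\;\mathbb E_\mu\sum_{a=1,2}\mathrm{KL}(\mathsf p_a\,\|\,\tilde{\mathsf p}_a).
\]
Theorem~\ref{thm:learn} remains true, and also recovers $L$, when each label consists only of one token drawn from $\mathsf p_1$ and one drawn from $\mathsf p_2$.
\end{corollary}

The expectation is the excess log loss of the second model. A student of the same architecture whose excess loss is a small enough inverse polynomial has therefore copied every unit of its teacher.

\section{The native spectrum}\label{sec:spectrum}

Let $J=D_\theta F_{\pi(\theta)}$, viewed as a map from native variations to $L^2(\mu)$. Under standard Gaussian label noise, $J^*J$ is the Fisher information of one example. Let $c_\Gamma$ be the dimension of the space of real matrices commuting with $\Gamma$. Let $\Delta$ be the minimum of $1$ and the distances between distinct eigenvalues of $\Gamma$.

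\begin{theorem}[Polynomial spectral gap]\label{thm:spectrum}
Under the hypotheses of Theorem~\ref{thm:stable}, and outside its exceptional event,
\[
\dim\ker J=D\bigl(m+G(r^2+c_\Gamma)\bigr),
\]
and every positive singular value of $J$ is at least $\Delta q^{1/2}\rho^{-C}$.
\end{theorem}

The kernel consists of the changes of basis inside the matrix products, as found in \cite{konda2}. The new statement is the lower bound. For the usual rotary frequencies, $\Delta$ is inverse polynomial in $r$ and the frequency base.

To compare with pure attention, take any fixed mean with $Q_h=K_h=0$, and perturb all weights with standard deviation $t=1/B$. Fix a heavy-tailed prompt law, so that $q\ge\rho^{-O(1)}$ at every scale. As $t\to0$, all positive singular values are at least $t^{O(1)}$ with high probability. The exponent depends only on $\kappa$ and the tail. For a pure softmax stack, the corresponding exponent is $2\cdot3^{D-1}-1$ \cite{konda1}.

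\subsection{Erasure at smaller scales}

Our theorems require $\rho\ge B^C$. The exponent could perhaps be improved, but some power of $B$ is needed.

\begin{proposition}[Large prompts are necessary]\label{prop:scale}
Let $D\ge2$, $m\ge2d$, $\varepsilon_0\le1$, and $\rho\ge d$. Put $B=\rho^{C'}$, with $C'$ sufficiently large in terms of $\kappa$, and $X_0=(\rho e_1,\rho e_1)$. There are smoothed weights $\theta$ with the following property. With probability at least $1-1/B$, they are bounded and unsaturated at $X_0$, and some bounded $\tilde\theta$ satisfies
\[
\dist(\eta,\tilde\eta)\ge\tfrac12,\qquad \|F_\eta-F_{\tilde\eta}\|_{L^2(N(X_0,I))}\le Ce^{-\rho/C}.
\]
\end{proposition}

In this example the first block overwhelms the prompt, and a later neuron is almost never active. We prove both statements of this section in Appendix~\ref{app:spectrum}.

\section{Related work}

Fefferman \cite{fefferman} identified deep tanh networks through their complex singularities. Henry, Marchetti, and Kohn \cite{henry} described the generic fibers of unnormalized attention, and Konda \cite{konda1} treated analytic normalizers. Konda \cite{konda2} then proved exact identification for the architecture used here, including an unknown embedding. That proof isolates units and ordered pairs by residues at large input norm, and fixes the signs of the neurons through a quadratic term. Our pole argument and sign step use these two ideas in quantitative form. For deep tanh networks, Grohs and Tr\"odler \cite{grohs} prove Lipschitz stability of sampling on compact sets of regular parameters. Our concern is the size of such a constant.

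The extraction of multilayer Transformers from large inputs is due to Lin et al.; see \cite{lin} and the earlier work described there. As reported in \cite{lin}, the earlier method has polynomial-time steps and requires at most $d$ heads in total. The method of \cite{lin} lifts that restriction and orders the layers through head--neuron pairs, as we do. It assumes its separation conditions, and several of its steps are searches whose success is checked numerically. Related attacks work in single precision on a pretrained model \cite{shen} and with discrete tokens \cite{discrete}. For one attention layer, there are provable algorithms using queries \cite{bhattamishra,kim} or random examples \cite{chenli}. We know of no previous polynomial bound on the condition number of a deep Transformer with feed-forward sublayers, or on the number of noisy examples that determine its weights.

Smoothed analysis was introduced by Spielman and Teng \cite{spielman}. Leave-one-out distances and anticoncentration are standard tools for smoothed tensor problems \cite{anderson,bhaskara}, and they have been applied to networks with one hidden layer \cite{awasthi}. Our first decoding step is a version of Prony's method with multiplicities \cite{mourrain}. The restriction to an isotropic subspace and the isolation of pairs make these shallow tools applicable to a deep normalized network.

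Several questions remain. Our prompts are continuous, our competitors have the same architecture, and our exponents are neither explicit nor optimized. It would be valuable to treat discrete tokens and wider competitors. Proposition~\ref{prop:scale} does not exclude stability at ordinary input norms for typical weights. Theorem~\ref{thm:stable} covers large isotropic Gaussian prompts, but we have no efficient algorithm for that law.

\appendix

\section{The expansion at infinity}\label{app:expansion}

In the appendices, a \emph{bounded} degree or order is one that depends only on $\kappa$. Spaces of polynomials or jets of bounded order, with one copy for each pair of units, have dimension at most $B^C$. Dot products and transposes are bilinear, also for complex vectors. We write $j^Kf$ for the Taylor coefficients of $f$ at zero through degree $K$.

\begin{lemma}[Uniform analytic bounds]\label{lem:analytic}
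Let $\eta$ be a real effective tuple with $|\eta|\le B^3$. In the coordinates \eqref{eq:chart}, the map $(w,\eta')\mapsto F_{\eta'}$ extends holomorphically to the complex region $|w|,|\eta'-\eta|\le B^{-C}$, and its norm there is at most $3$.
\end{lemma}

\begin{proof}
Multiply the first stream by $s$. The scaled stream $\xi$ starts at $b+u$, is read through $\xi/\sqrt{\xi\cdot\xi+\varepsilon_0s^2}$, and receives $s$ times each update. Treat the second stream in the same way.

Choose $C_1$ so large that every gate has imaginary part at most $1$ whenever the scaled streams are within $B^{-C_1}$ of $b,b'$ and $|w|,|\eta'-\eta|\le B^{-C_1}$. On that strip $\tau$ is holomorphic and $|\tau|\le1$. By \eqref{eq:updates}, each update then has norm at most $B^{C_2}$. If $|w|\le B^{-C_1}/(1+NB^{C_2})$, induction over the sublayers keeps both streams in the required region.
\end{proof}

By Cauchy's estimates, derivatives of bounded order in $(w,\eta)$ are at most $B^C$ on a slightly smaller region. No condition on saturation is used.

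Let $\bar s=s/\sqrt{1+u\cdot u}$ and $\bar s'=s'/\sqrt{1+u'\cdot u'}$ be the inverse token norms. After scaling by $\bar s$, the first stream is $y$ plus $\bar s$ times the updates received so far. The derivative of normalization at $y$ is $\Pi_y$, and $\varepsilon_0$ enters only at second order. Hence $F_1=y+\bar s\,\Phi+O(\bar s^2)$, and head $h$ reads at the first position the vector
\[
y+\bar s\,\Pi_y\Bigl(\sum_{h'\prec h}W_{h'}y+\sum_{j\prec h}f_j(y)\Bigr)+O(\bar s^2).
\]
To first order in $\bar s'$, the updates at the second position may be evaluated with its normalized state equal to $y'$. Therefore
\[
F_2=y'+\bar s'\bigl(\Psi+\bar s\,\Omega+O(\bar s^2)\bigr)+O(\bar s'^2).
\]
So the jets of order $K-2$ of the functions \eqref{eq:three} are obtained from $T_K$ by linear maps of norm at most $B^C$.

\section{Regular weights}\label{app:regular}

We use two published inequalities for polynomials of bounded degree in any number of variables. Bombieri's inequality \cite{bombieri}, after homogenization and comparison of coefficient norms, gives
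\begin{equation}\label{eq:product}
|fg|\ge C^{-1}|f|\,|g| .
\end{equation}
Thus, when a product $fg$ and a factor with $|g|\ge B^{-C}$ are given approximately, least squares recovers $f$ with a loss of $B^C$, provided $|f|\le B^C$. We call this \emph{division}.

The Carbery--Wright inequality \cite{carbery} states that a real polynomial of degree $a$ in a Gaussian vector satisfies $\Pr(|f|\le t\|f\|_{L^2})\le C_{\rm abs}\,a\,t^{1/a}$. For independent coordinates of standard deviation $\varsigma$ and arbitrary means, the Hermite expansion gives $\|f\|_{L^2}\ge\varsigma^a|f_{\rm top}|$, where $f_{\rm top}$ is the part of degree $a$. Taking a real or imaginary part, we obtain for complex $f$
\begin{equation}\label{eq:anti}
\Pr\bigl(|f|\le t\,\varsigma^a|f_{\rm top}|\bigr)\le Ct^{1/a}.
\end{equation}

\subsection{The isotropic restriction}

Choose an orthonormal basis with $e_1=b$ and a real unit vector $e'\perp b'$, measurably in $(b,b')$. Put
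\[
n=\lfloor(d-1)/2\rfloor,\qquad
\iota\zeta=\sum_{a=1}^n\zeta_a(e_{2a}+\mathrm i\,e_{2a+1})\quad(\zeta\in\mathbb C^n),\qquad
e=e_2+\mathrm i\,e_3 .
\]
To \emph{restrict} a function of $(u,u')$ means to set $u=\iota\zeta$ and $u'=0$. Since $\iota\zeta\cdot\iota\zeta'=0$, restriction gives
\[
y=b+\iota\zeta,\qquad y'=b',\qquad e^\top\Pi_y=e^\top,\qquad e'^\top\Pi_{y'}=e'^\top .
\]
The gate $\sigma_i$ becomes $z_i+\ell_i(\zeta)$, with $z_i$ as in \eqref{eq:offsets}. We define the linear forms $\ell_i,\nu_i$ and the quadratic forms $\chi_i$ by
\[
\ell_j=g_j\cdot\iota\zeta,\quad
\ell_h=b'^\top A_h^{(1)}\iota\zeta,\quad
\nu_j=e\cdot W_j\iota\zeta,\quad
\nu_h=e'\cdot W_h\iota\zeta,\quad
\chi_i=\iota\zeta\cdot W_i\iota\zeta .
\]
We identify a linear form $\ell_i$ with its coefficient vector $(\ell_{ia})_{a\le n}$.

Fix a bounded $k\ge1$ with
\begin{equation}\label{eq:k}
\binom{n+k-1}{k}>(k+1)N^2 .
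\end{equation}
Such a $k$ exists. A fixed $k>2\kappa$ works for all large $d$. For every $n\ge4$, the ratio $\binom{n+k-1}{k}/(k+1)$ increases to infinity with $k$, which covers the finitely many remaining widths.

We call $\theta$ \emph{regular} at $(b,b')$ if the following hold, with $C_0$ the constant of Lemma~\ref{lem:regular}.
\begin{enumerate}
\item[(R1)] For each unit $i$ there is a form $p_i$ of degree $k$, with $|p_i|\le B^{C_0}$ and $p_i(\ell_i)=1$, that vanishes on $\operatorname{span}(\ell_{i'},\ell_{i''})$ for all $i',i''\ne i$.
\item[(R2)] For all units $i\ne i'$, the numbers $\ell_{i1}$, $\ell_{i1}\nu_{i2}-\ell_{i2}\nu_{i1}$, and $\ell_{i1}\ell_{i'2}-\ell_{i2}\ell_{i'1}$ have modulus at least $B^{-C_0}$.
\item[(R3)] In each block, the cubics $\ell_j\chi_j$ of the neurons are linearly independent, with least singular value at least $B^{-C_0}$. The same holds for the quadrics $\chi_h$ of the heads.
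\item[(R4)] The matrices $\binom{Q_h}{K_h}$, $V_h$, and $O_h$ have full rank, with least singular value at least $B^{-C_0}$.
\end{enumerate}

\subsection{Smoothed weights are regular}

\begin{lemma}\label{lem:regular}
There is $C_0=C_0(\kappa)$ such that, for every fixed $(b,b')$, smoothed weights are regular with probability at least $1-1/B$.
\end{lemma}

\begin{proof}
Split off from each entry an independent Gaussian of standard deviation exactly $1/B$, and condition on the remainder. The remaining noise is isotropic, so we may use the basis chosen above. We apply \eqref{eq:anti} at most $B^C$ times. Taking each $t$ to be a small enough power of $1/B$ makes the total failure probability at most $1/B$. All lower bounds below hold outside these failure events.

We first claim that each $\ell_i$ has fresh randomness. More precisely, after a conditioning that fixes all the other $\ell_{i'}$ and all the matrices $W$, its real and imaginary parts are independent Gaussians of a common standard deviation at least $B^{-C}$. For a neuron, condition on all weights except $g_j$.

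For a head, $\ell_h=\iota^\top K_h^\top a_h$, where $a_h=\Gamma^\top Q_hb'\in\mathbb R^r$. Its group has at most $r$ heads, so some unit vector $\mathsf n$, chosen without looking at $Q_h$, is orthogonal to the other vectors $a_{h'}$ of the group. By \eqref{eq:anti}, $|\mathsf n\cdot a_h|\ge B^{-C}$. Condition on all weights other than $K_h$, and on $K_h^\top(I-\mathsf n\mathsf n^\top)$. This fixes the other forms, and $K_h^\top\mathsf n$ remains an isotropic Gaussian. The claim follows.

\emph{Condition (R1).} Vanishing on a plane imposes at most $k+1$ linear conditions on forms of degree $k$. By \eqref{eq:k}, some form $p$ of norm one vanishes on all the required planes, and it depends only on the other $\ell_{i'}$. The claim and \eqref{eq:anti} give $|p(\ell_i)|\ge B^{-C}$. Take $p_i=p/p(\ell_i)$.

\emph{Condition (R2).} The claim bounds $|\ell_{i1}|$ from below. The number $\nu_{i1}$ is a quadratic form in the native weights, of norm at least one, so $|\nu_{i1}|\ge B^{-C}$. The two determinants are linear in $\ell_i$, with $-\nu_{i1}$ and $-\ell_{i'1}$ among their coefficients. Apply the claim again.

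\emph{Condition (R3).} It suffices to bound the distance of each vector from the span of the others. The space of cubics has dimension $\binom{n+2}3\ge(d^3-4d)/48\ge m$. So a functional $\lambda$ of norm one annihilates the cubics of the other neurons in the block of $j$. The value
\[
\lambda(\ell_j\chi_j)=\lambda\bigl((g_j\cdot\iota\zeta)(o_j\cdot\iota\zeta)(v_j\cdot\iota\zeta)\bigr)
\]
is trilinear in $(g_j,o_j,v_j)$, and the values of $\lambda$ on all cubic monomials occur among its coefficients. Now apply \eqref{eq:anti}.

For a head, condition on everything except the first column $o$ of $O_h$. Then $\chi_h=(o\cdot\iota\zeta)\lambda_0+\text{const}$, where the linear form $\lambda_0$ comes from the first row of $V_h$ and has norm at least $B^{-C}$. Since $H\le n$, there is a linear form $\lambda$ such that $\lambda\lambda_0$ has norm one and is orthogonal, in the Hermitian sense, to the other $H-1$ quadrics. The inner product of $\chi_h$ with $\lambda\lambda_0$ is affine in $o$. Its linear part equals $1$ at a real vector $o$ with $o\cdot\iota\zeta=\lambda$ and $|o|=|\lambda|$, and $|\lambda|\le B^C$ by \eqref{eq:product}. So the linear part has norm at least $B^{-C}$, and \eqref{eq:anti} applies.

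\emph{Condition (R4).} Take a maximal square submatrix. For each of its rows, apply \eqref{eq:anti} to the inner product with a unit vector orthogonal to the other rows.
\end{proof}

\section{Independence of gates}\label{app:gates}

\subsection{Two estimates in bounded dimension}

For $p\in[-1,1]$, put $\tau_p(t)=(p+\tau(t))/(1+p\,\tau(t))$. Its Taylor coefficients at zero are polynomials in $p$. If $p=\tau(z)$ with $z$ real, then $\tau_p(t)=\tau(z+t)$, which has simple poles at $(2a+1)\pi\mathrm i-z$ for $a\in\mathbb Z$. The bound $|z|\le\log B$ gives $|p|\le1-1/B$.

A finite, nondecreasing, semialgebraic function of $\Lambda\ge2$ is at most a fixed power of $\Lambda$ \cite[\S2.6]{bcr}. We use this fact only in bounded dimension, so the resulting exponents do not depend on $d$ or $D$.

\begin{lemma}\label{lem:poles}
Fix $k_0,k_1$. There are $K,C$ with the following property. Let $\Lambda\ge2$, let $|p_1|,|p_2|\le1-1/\Lambda$, and let $\mathsf q$ be a binary form of degree $k_1$. If
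\[
f=\sum_{0\le a,c\le k_0}\tau_{p_1}^{(a)}(t_1)\,\tau_{p_2}^{(c)}(t_2)\,P_{ac}(t_1,t_2),\qquad\deg P_{ac}\le k_0,
\]
then $|j^K\mathsf q(\partial)f|\ge\Lambda^{-C}|\mathsf q|\,|(P_{ac})|$. The analogous statement holds in one variable.
\end{lemma}

\begin{proof}
Suppose $\mathsf q\ne0$ and $P\ne0$. Take $(a,c)$ lexicographically maximal with $P_{ac}\ne0$. A nonzero polynomial cannot vanish on a product of two infinite sets. So there is a pair of poles $(t_1^0,t_2^0)$ at which $P_{ac}\ne0$. In the Laurent expansion of $f$ there, the coefficient of $(t_1-t_1^0)^{-a-1}(t_2-t_2^0)^{-c-1}$ is nonzero.

The part of this expansion in which both exponents are negative equals
\[
\mathsf r(\partial)\bigl[(t_1-t_1^0)^{-1}(t_2-t_2^0)^{-1}\bigr]
\]
for a unique polynomial $\mathsf r\ne0$. The corresponding part of $\mathsf q(\partial)f$ is given by $\mathsf q\mathsf r\ne0$. Hence some Taylor coefficient of $\mathsf q(\partial)f$ at zero is nonzero.

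These Taylor coefficients are polynomials in $(p_1,p_2,\mathsf q,P)$. By Hilbert's basis theorem, those of order at most some $K$ generate the ideal of all of them. So $|j^K\mathsf q(\partial)f|$ has a positive minimum on the compact set $|p_1|,|p_2|\le1-1/\Lambda$, $|\mathsf q|=|P|=1$. The reciprocal of this minimum is a nondecreasing semialgebraic function of $\Lambda$. The proof in one variable is the same.
\end{proof}

For $\vartheta=(\alpha,\beta,\lambda,p)\in\mathbb C^3\times[-1,1]$, put $h_\vartheta(t)=(\alpha+\beta t)\tau_p(\lambda t)$. Note that $h_{-\vartheta}=h_\vartheta$.

\begin{lemma}\label{lem:profile}
Fix $k_1$. There are $K,C$ such that the vector $S(\vartheta)$ of Taylor coefficients of $h_\vartheta$ of degrees $k_1,\ldots,K$ satisfies
\[
\min_\pm|\tilde\vartheta\pm\vartheta|\le\Lambda^C|S(\tilde\vartheta)-S(\vartheta)|
\]
whenever $\Lambda\ge2$, $|\vartheta|,|\tilde\vartheta|\le\Lambda$, $|(\alpha,\beta)|\ge1/\Lambda$, $|\lambda|\ge1/\Lambda$, and $|p|\le1-1/\Lambda$.
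\end{lemma}

\begin{proof}
Write $p=\tau(z)$. The poles of $h_\vartheta$ form the progression $((2a+1)\pi\mathrm i-z)/\lambda$, with at most one point removed. Suppose $h_{\tilde\vartheta}-h_\vartheta$ is a polynomial. Then $h_{\tilde\vartheta}$ has the same poles. In particular $\tilde\lambda\ne0$ and $|\tilde p|<1$, and comparison of the steps gives $\tilde\lambda=\pm\lambda$. Change the sign of $\tilde\vartheta$ so that $\tilde\lambda=\lambda$. Since the offsets are real, $\tilde z=z$. The residues then give $\tilde\vartheta=\vartheta$.

Similarly, suppose that the variation
\[
(\dot\alpha+\dot\beta t)\tau_p(\lambda t)+(\alpha+\beta t)(\dot z+\dot\lambda t)\tau_p'(\lambda t)
\]
is a polynomial. Its double poles give $\dot z=\dot\lambda=0$, and its simple poles then give $\dot\alpha=\dot\beta=0$.

Apply Hilbert's basis theorem to the Taylor coefficients of degree at least $k_1$ in these two statements. For some $K$, the equality $S(\tilde\vartheta)=S(\vartheta)$ forces $\tilde\vartheta=\pm\vartheta$, and $DS(\vartheta)$ is injective. For fixed $\Lambda$, the ratio of $\min_\pm|\tilde\vartheta\pm\vartheta|$ to $|S(\tilde\vartheta)-S(\vartheta)|$ is therefore bounded. Indeed, a sequence along which it diverged would have a limit with $\tilde\vartheta=\pm\vartheta$, and its normalized differences would produce a kernel vector of $DS$. The supremum of the ratio is a nondecreasing semialgebraic function of $\Lambda$.
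\end{proof}

\subsection{All units and all pairs}

Write $\tau_i^{(a)}=\tau^{(a)}(z_i+\ell_i(\zeta))$. A \emph{gate expansion} of order $k_0$ is a function
\begin{equation}\label{eq:gate-expansion}
f=P_\emptyset+\sum_i\sum_{a\le k_0}\tau_i^{(a)}P_{ia}
+\sum_{i<i'}\sum_{a,c\le k_0}\tau_i^{(a)}\tau_{i'}^{(c)}P_{ii'ac},
\end{equation}
whose coefficients $P$ are polynomials in $\zeta$ of degree at most $k_0$.

\begin{proposition}[Quantitative independence]\label{prop:independence}
For every bounded $k_0$ there is a bounded $K$ with the following property. If $\theta$ is regular, bounded, and unsaturated, then every coefficient in \eqref{eq:gate-expansion} has norm at most $B^C|j^Kf|$.
\end{proposition}

\begin{proof}
Suppose a form $p$ vanishes on a space $\mathcal S$ of linear forms. Then $p(\partial)^{k_0+1}$ annihilates any function of the forms in $\mathcal S$ multiplied by a polynomial of degree at most $k_0$. To see this, complete a basis of $\mathcal S$ to a coordinate system. Each monomial of $p(\partial)$ contains a derivative in one of the added coordinates, and the function has degree at most $k_0$ in them.

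Fix a pair $i<i'$ and put $\mathcal D=(p_ip_{i'})(\partial)^{k_0+1}$. Every term of \eqref{eq:gate-expansion} that does not belong to this pair omits $i$ or $i'$. By (R1), $\mathcal D$ annihilates it.

Use the coordinates $t_1=\ell_i$, $t_2=\ell_{i'}$, and $\zeta'=(\zeta_3,\ldots,\zeta_n)$. By (R2), this change and its inverse have norm at most $B^C$. In these coordinates,
\[
\mathcal D=\mathsf q(\partial_t)+\text{terms containing }\partial_{\zeta'},\qquad
\mathsf q(\alpha,\beta)=(p_ip_{i'})(\alpha\ell_i+\beta\ell_{i'})^{k_0+1}.
\]
The factor coming from $p_i$ has $\alpha^k$ coefficient one, and the factor coming from $p_{i'}$ has $\beta^k$ coefficient one. So $|\mathsf q|\ge1/C$ by \eqref{eq:product}.

Write the terms of the pair as $\sum_{|I|\le k_0}\zeta'^If_I(t)$. The coefficient of $\zeta'^I$ in $\mathcal Df$ is $\mathsf q(\partial)f_I$ plus derivatives of the functions $f_{I'}$ with $|I'|>|I|$, multiplied by numbers of size at most $B^C$. Apply Lemma~\ref{lem:poles} with $\Lambda=B$, by descending induction on $|I|$. There are $k_0+1$ steps, so all the $P_{ii'ac}$ are bounded by $B^C|j^Kf|$.

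Now subtract all the pair terms. The jet of the remainder is at most $B^C|j^Kf|$. Repeat the argument in one variable, with $p_i(\partial)^{k_0+1}$ and the coordinates $(\ell_i,\zeta_2,\ldots,\zeta_n)$. This bounds the $P_{ia}$. Subtracting their terms leaves $P_\emptyset$.
\end{proof}

\section{Decoding and proof of Theorem~\ref{thm:jet}}\label{app:decoder}

Fix a regular, bounded, unsaturated $\theta$, called the \emph{reference}. Let $\hat T$ be within $\gamma\le B^{-C}$ of $T_K(\eta)$. A \emph{candidate} is any bounded tuple of native weights whose jet is within $\gamma$ of $\hat T$. The reference is a candidate, and no regularity is assumed of the others.

\begin{proposition}\label{prop:decoder}
For a large enough bounded $K$, an algorithm computes from $(\hat T,\gamma)$, in time polynomial in $B$ and $1/\gamma$, an effective tuple within distance $B^C\gamma$ of the effective tuple of every candidate.
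\end{proposition}

Together with Lemma~\ref{lem:regular}, this proves Theorem~\ref{thm:jet}. Indeed, take $\hat T=T_K(\eta)$ and let $\gamma$ decrease to $|T_K(\eta)-T_K(\tilde\eta)|$. If this difference is at least $B^{-C}$, then \eqref{eq:jet} follows from boundedness alone.

Call a quantity \emph{known} if the algorithm has one estimate that lies within $B^C\gamma$ of its value for every candidate. A lower bound $B^{-C}$ on a known quantity passes from the reference to the estimate and to all candidates. Formulas below refer to an arbitrary candidate unless the reference is named. By Appendix~\ref{app:expansion}, the jets of $\Phi,\Psi,\Omega$ of any bounded order are known once $K$ is large enough. We use the standard perturbation bounds for least squares, singular subspaces, and spectral projectors \cite{stewart}.

\subsection{The directions of the gates}

We treat the neurons and the heads separately. Let $N'$ be the number of units in the chosen family. Restricting $e\cdot\Phi$ for neurons, or $e'\cdot\Psi$ for heads, gives
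\begin{equation}\label{eq:scalar}
\mathcal G=\sum_{i=1}^{N'}\varphi(z_i+\ell_i)\,(c_i+\nu_i)+\text{a polynomial of degree at most }2 .
\end{equation}
Here $\varphi(t)=t\tau(t)/2$ for neurons and $\varphi(t)=\tau(t)/2$ for heads, and the $c_i$ are constants of size at most $B^C$. For a form $p$ of degree $a$, Leibniz's rule gives
\begin{equation}\label{eq:leibniz}
p(\partial)\bigl[\varphi(z+\ell)(c+\nu)\bigr]
=p(\ell)\,\varphi^{(a)}(z+\ell)(c+\nu)+(\partial_\nu p)(\ell)\,\varphi^{(a-1)}(z+\ell).
\end{equation}
On forms $p$ of degree $2k+1$, define the known linear maps
\[
\mathcal H_ap=j^{K_1}\bigl(\partial_a\,p(\partial)\mathcal G\bigr),\qquad1\le a\le n,
\]
with $K_1$ given by Proposition~\ref{prop:independence} for $k_0=2k+2$. By \eqref{eq:leibniz}, they factor through $\mathbb C^{2N'}$ as
\[
\mathcal H_a=\mathcal BJ_a\mathcal E,\qquad
\mathcal Ep=\bigl(p(\ell_i),(\partial_{\nu_i}p)(\ell_i)\bigr)_i,\qquad
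J_a=\bigoplus_i\begin{pmatrix}\ell_{ia}&0\\ \nu_{ia}&\ell_{ia}\end{pmatrix}.
\]
The two columns of $\mathcal B$ for unit $i$ are the jets of $\varphi^{(2k+2)}(z_i+\ell_i)(c_i+\nu_i)$ and $\varphi^{(2k+1)}(z_i+\ell_i)$.

For the reference, all three factors of $\mathcal H_1$ are well conditioned.
\begin{itemize}
\item The matrix $J_1^{-1}$ has norm at most $B^C$ by (R2).
\item The map $\mathcal E$ has a right inverse of norm at most $B^C$. For a linear form $\lambda$, the vector $\mathcal E(p_i^2\lambda)$ is supported at unit $i$. There it equals $(\lambda(\ell_i),\ \lambda(\nu_i)+2(\partial_{\nu_i}p_i)(\ell_i)\lambda(\ell_i))$, and (R2) lets us prescribe this pair.
\item The map $\mathcal B$ has a left inverse of norm at most $B^C$. A combination of its columns is the jet of a gate expansion, so Proposition~\ref{prop:independence} applies. By \eqref{eq:product} and $|\ell_i|,|\nu_i|\ge B^{-C}$, the coefficient of $\tau_i^{(2k+2)}$ bounds the weight of the first column. The coefficient of $\tau_i^{(2k+1)}$ then bounds the weight of the second.
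\end{itemize}
So the reference's $\mathcal H_1$ has $2N'$ singular values at least $B^{-C}$.

Let $U_1,U_2$ contain the leading $2N'$ left and right singular vectors of the estimate of $\mathcal H_1$. For every candidate, $U_1^*\mathcal H_1U_2$ has an inverse of norm at most $B^C$. Its three square factors $U_1^*\mathcal B$, $J_1$, and $\mathcal EU_2$ are therefore invertible. Hence the matrices
\[
R_a=(U_1^*\mathcal H_aU_2)(U_1^*\mathcal H_1U_2)^{-1}=(U_1^*\mathcal B)\,J_aJ_1^{-1}\,(U_1^*\mathcal B)^{-1}
\]
are known. Block $i$ of $J_aJ_1^{-1}$ has the double eigenvalue $\omega_{ia}=\ell_{ia}/\ell_{i1}$.

For the reference, the numbers $\omega_{i2}$ are $B^{-C}$-separated by (R2). Also $(U_1^*\mathcal B)^{-1}=J_1\mathcal EU_2(U_1^*\mathcal H_1U_2)^{-1}$ has norm at most $B^C$. So the resolvent of $R_2$ is at most $B^C$ outside small, well-separated discs of radius $B^{-C}$ around these numbers. It follows that the spectral projectors $E_i$ of $R_2$ for these discs have rank two for every candidate and for the estimate. They are known, since the algorithm can find the clusters of eigenvalues of its estimate.

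Each block of a candidate contributes a double eigenvalue. Thus each disc corresponds to exactly one of its units, which we label $i$. Its direction $\omega_i=\ell_i/\ell_{i1}$ is known, because
\[
\omega_{ia}=\tfrac12\tr(E_iR_a).
\]
Let $\hat\omega_i$ be the estimate, with $\hat\omega_{i1}=1$.

\subsection{The scales and offsets of the gates}

By (R1) and (R2), evaluation of degree-$k$ forms at the reference directions has a right inverse of norm at most $B^C$. The same is then true at the estimated directions. For each $i$, compute a form $\hat p$ with $|\hat p|\le B^C$ that equals $1$ at $\hat\omega_i$ and $0$ at the other $\hat\omega_{i'}$.

In \eqref{eq:scalar}, replace every $\ell_{i'}$ by $\ell_{i'1}\hat\omega_{i'}$. This changes jets of bounded order by at most $B^C\gamma$. Apply the operator $\hat p(\partial)^2(\partial_2-\hat\omega_{i2}\partial_1)$. By \eqref{eq:leibniz}, it removes the polynomial and every unit except $i$. On the line $\zeta=(t,0,\ldots,0)$, the result is the derivative of order $2k$ of
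\[
(\nu_{i2}-\hat\omega_{i2}\nu_{i1})\,\varphi(z_i+\ell_{i1}t)=h_\vartheta(t),\qquad
\vartheta=(\alpha,\beta,\ell_{i1},\tau(z_i)),
\]
for suitable $\alpha,\beta$. Hence $S(\vartheta)$ is known, with $k_1=2k$.

Every candidate has $|\vartheta|\le B^C$. By (R2) and the absence of saturation, the reference meets the other hypotheses of Lemma~\ref{lem:profile} with $\Lambda=B^C$. Search a grid of mesh $\gamma$ in the seven real parameters for the best fit to $S(\vartheta)$. By the lemma, both this fit and the value of $\vartheta$ for any candidate lie within $B^C\gamma$ of the reference value, up to sign. Since the reference has $|\tau(z_i)|\le1-1/B$, inversion of $\tau$ loses at most $B^C$.

Each candidate therefore has signs $\epsilon_i\in\{\pm1\}$ such that $\epsilon_i(z_i+\ell_i)$ is known. Call
\[
(\epsilon_jg_j,\ W_j)\qquad\text{and}\qquad(\epsilon_hA_h^{(0)},\ \epsilon_hA_h^{(1)},\ \epsilon_hW_h)
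\]
its \emph{oriented} parameters. Changing the sign of a gate changes the functions $\tau_i^{(a)}$ only by signs. Their jets are $B^C$-Lipschitz in $(z_i,\ell_i)$. Proposition~\ref{prop:independence} thus remains true at the estimated gates, and least squares gives the following rule.
\begin{quote}
\emph{Reading rule.} Consider a gate expansion of bounded order in the oriented gates, with coefficients of norm at most $B^C$. If its jet of a large enough bounded order is known, then all its coefficients are known.
\end{quote}

\subsection{The oriented parameters}

Put $P_j=\frac12(g_j\cdot y)\Pi_yW_jy$ and $P_h=\frac12\Pi_{y'}W_h(y-y')$. Up to terms polynomial in $y$, we have $\Phi=\sum_j\tau(\sigma_j)P_j$ and $\Psi=\sum_h\tau(\sigma_h)P_h$. Orientation multiplies both $\sigma_i$ and $P_i$ by $\epsilon_i$, so it leaves these sums unchanged. In this subsection all parameters are oriented.

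Let $\partial^I$ be a partial derivative in $(u,u')$ of order at most four. Every derivative of $y$ restricts to a polynomial in $\zeta$, because $1+u\cdot u$ restricts to $1$. So the restrictions of $\partial^I\Phi$ and $\partial^I\Psi$ are gate expansions of bounded order. The coefficients of $\tau_i$ and $\tau_i'$ are the restrictions of
\[
\partial^IP_i\qquad\text{and}\qquad\sum_{0\ne I'\le I}\binom I{I'}\,\partial^{I'}\sigma_i\;\partial^{I-I'}P_i ,
\]
and the reading rule makes them known. The restrictions of $e\cdot P_j$ and $e'\cdot P_h$ are $\frac12(z_j+\ell_j)(c_j+\nu_j)$ and $\frac12(c_h+\nu_h)$. Both have norm at least $B^{-C}$. Induction on $|I|$ and division make the restriction of $\partial^I\sigma_i$ known. Setting $\zeta=0$, we find that the $4$-jets of $\sigma_i$ and $P_i$ in $(u,u')$ are known.

Two facts convert these jets into matrices, each with a loss of at most $B^C$.
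\begin{itemize}
\item[(a)] An affine function of $y$ is determined by its $2$-jet, since
\[
a\cdot y+c=a\cdot b+c+a\cdot u-\tfrac12(a\cdot b)\,u\cdot u+O(|u|^3).
\]
\item[(b)] A form of degree $a$ in $y$ is determined by its $a$-jet, since multiplication by $(1+u\cdot u)^{a/2}$ gives its value at $b+u$.
\end{itemize}

\emph{Neurons.} Fact (b) gives $g_j$ and the quartic $2P_j=(g_j\cdot y)\bigl((y\cdot y)W_jy-(y\cdot W_jy)y\bigr)$. Divide by $g_j\cdot y$. The values of the quotient at the vectors $e_a$ give the off-diagonal entries of $W_j$. Its values at $e_1+e_a$ give the differences of the diagonal entries. Thus $W_j-(W_j)_{11}I$ is known. Since $W_j$ has rank at most one, its symmetric part has at most one positive and one negative eigenvalue. So $-(W_j)_{11}$ is the second largest eigenvalue of $\sym W_j-(W_j)_{11}I$, and $W_j$ is known.

\emph{Heads.} Both $\sigma_h$ and $P_h$ are affine in $y$. Fact (a) gives the $2$-jets in $u'$ of $y'^\top A_h^{(1)}$, $y'^\top A_h^{(0)}y'$, and $\Pi_{y'}W_h$. Fact (b) gives $A_h^{(1)}$, $\sym A_h^{(0)}$, and $\Pi_{y'}W_h$ for every unit vector $y'$. The choices $y'=e_1,e_2$ give $W_h$.

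It remains to find $A_h^{(0)}$. By (R4), the reference's $A_h^{(1)}$ has $r$ singular values at least $B^{-C}$. Every candidate's $A_h^{(1)}$ therefore has rank exactly $r$. Its column and row spaces are the row spaces of $Q_h$ and $K_h$, and their orthogonal projectors $E_Q,E_K$ are known. By (R4), the map $(I-E_K)E_Q$ is bounded below by $B^{-C}$ on the range of $E_Q$. The columns of $A_h^{(0)}=\pm Q_h^\top K_h$ lie in that range, and
\[
(I-E_K)E_Q\,A_h^{(0)}=2(I-E_K)\sym A_h^{(0)} .
\]
Thus $A_h^{(0)}$ is known.

\subsection{The blocks}

For a vector $\delta$, the restriction of $e'\cdot D_yf_h[\delta]$ is
\begin{equation}\label{eq:head-derivative}
\tfrac12(1+\tau_h)\,e'\cdot W_h\delta+\tfrac12\tau_h'\,(b'^\top A_h^{(1)}\delta)\,e'\cdot W_h(y-b').
\end{equation}
By \eqref{eq:three}, the restriction of $e'\cdot\Omega$ is a gate expansion of bounded order. The coefficient of $\tau_h\tau_j$ is zero unless $j\prec h$. If $j\prec h$, it equals
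\[
\pm\tfrac14(g_j\cdot y)\;e'\cdot W_h\Pi_yW_jy .
\]
Its quartic part is $\pm\frac14\nu_h\ell_j\chi_j$. This has norm at least $B^{-C}$ for the reference, by (R2), (R3), and \eqref{eq:product}. The same bound holds for every candidate, because the oriented parameters are known.

The reading rule and a threshold now decide whether $j\prec h$, with the same answer for all candidates. Head $h$ lies in block $1+\#\{j:j\prec h\}/m$. Neuron $j$ lies in block $D-\#\{h:j\prec h\}/H$.

\subsection{The signs}

In terms of the true parameters of a candidate, put
\[
\Xi_l=\sum_{h\text{ in blocks}\le l}W_hy+\tfrac12\sum_{j\text{ in blocks}\le l}(g_j\cdot y)W_jy .
\]
For $l<D$, choose a head $h$ in block $l+1$, and let $\mathsf a_l=\epsilon_he'^\top W_h$. This row vector is known. By \eqref{eq:head-derivative}, the coefficient of the oriented $\tau_h$ alone in $e'\cdot\Omega$ is $\frac12\mathsf a_l\Pi_y\Xi_l$. For $l=D$, put $\mathsf a_D=e_2^\top$, and note that the term without gates in $\Phi$ is $\Pi_y\Xi_D$. So for every $l$, the restriction of
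\begin{equation}\label{eq:partial}
\mathsf a_l\Pi_y\Xi_l=\mathsf a_l\Xi_l-(\mathsf a_ly)(y\cdot\Xi_l)
\end{equation}
is known, and the linear form $\mathsf a_l\iota\zeta$ has norm at least $B^{-C}$.

The quartic part of \eqref{eq:partial} is $-\frac12(\mathsf a_l\iota\zeta)\sum_{j\text{ in blocks}\le l}\ell_j\chi_j$. Divide, and subtract the results for consecutive values of $l$. This makes
\[
\sum_{j\text{ in block }l}\ell_j\chi_j=\sum_{j\text{ in block }l}\epsilon_j\cdot(\epsilon_j\ell_j\chi_j)
\]
known. The cubics in parentheses are known, and they are well conditioned by (R3). Least squares and rounding give every $\epsilon_j$ exactly.

We can now subtract the neuron terms from \eqref{eq:partial}. The cubic part of the remainder is $-(\mathsf a_l\iota\zeta)\sum_{h\text{ in blocks}\le l}\chi_h$. The same argument with the quadrics in (R3) gives every $\epsilon_h$.

All effective parameters are now known, together with their blocks. Each of the five steps lost a factor $B^C$ and used a jet of bounded order. No estimate was iterated through the depth. The operations were linear algebra in dimension at most $B^C$, which need only be carried out to inverse-polynomial accuracy, and $N$ grid searches in dimension seven. This proves Proposition~\ref{prop:decoder}.\qed

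\section{From jets to observations}\label{app:observations}

Fix $K$ as in Theorem~\ref{thm:jet}. Call a probability measure $\mathsf m$ on $[-B,B]^{2d}$ a \emph{design} if
\begin{equation}\label{eq:design}
\|p\|_{L^2(\mathsf m)}\ge B^{-C}|p|\qquad\text{for all polynomials $p$ of degree at most }2K .
\end{equation}

\begin{lemma}\label{lem:design}
A product measure on $[-B,B]^{2d}$ whose coordinates have densities at most $B$ is a design. The empirical measure of at least $B^C$ independent samples from it is a design with probability at least $1-1/(3B)$.
\end{lemma}

\begin{proof}
A monic polynomial of degree $a$ has modulus at least $t^a$ outside a set of length $2at$. For $a\le2K$, its $L^2$ norm under one coordinate law is therefore at least $B^{-C}$. The monic orthogonal polynomials have their roots in $[-B,B]$. So the orthonormal polynomials of degree at most $2K$ have coefficients at most $B^C$. Expand $p$ in products of these. Each product has at most $2K$ nonconstant factors, which gives \eqref{eq:design}.

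The Gram matrix of the monomials has at most $B^C$ entries, each the mean of a variable bounded by $B^C$. Chebyshev's inequality gives the second statement.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $X_0$ have token directions $b,b'$ and token norms in $[\rho,2\rho]$, with $\rho\ge B^C$. For every design $\mathsf m$ there is a linear map $\mathcal P$ on $L^2(\mathsf m)$, of norm at most $\rho^C$, such that
\[
\beta(\eta)=\mathcal P\bigl[F_\eta(X_0+\cdot)\bigr]-T_K(\eta)
\]
has norm and Lipschitz constant at most $B^C/\rho$ on the ball $|\eta|\le B^3$.
\end{lemma}

\begin{proof}
Let $w_0$ be the coordinates \eqref{eq:chart} of $X_0$, so that $|w_0|\le2/\rho$. Write the prompt with coordinates $w$ as $X_0+Z(w)$. Define $\mathcal Pf$ by projecting $f$ onto polynomials of degree at most $2K$, substituting $Z(w)$, and taking the $K$-jet at $w_0$.

The map $Z(w)$ is holomorphic and bounded by a constant on $|w-w_0|\le\rho^{-2}/10$. By \eqref{eq:design} and Cauchy's estimates, $\|\mathcal P\|\le B^C\rho^{2K}$.

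By Lemma~\ref{lem:analytic}, $F_\eta(X_0+Z)$ is holomorphic and bounded on $|Z|\le\rho B^{-C}$. On the box it therefore differs from its Taylor polynomial of degree $2K$ by at most $B^C\rho^{-2K-1}$. The projection fixes this polynomial, and the polynomial has the same $K$-jet at $w_0$ as $F_\eta$. Hence $\mathcal P[F_\eta(X_0+\cdot)]$ is within $B^C/\rho$ of the jet at $w_0$. That jet is within $B^C|w_0|$ of $T_K(\eta)$.

These bounds hold on a complex $B^{-C}$-neighborhood of the ball, where $\beta$ is holomorphic. Cauchy's estimate gives the Lipschitz bound.
\end{proof}

Since $\beta$ is unchanged by permutations within blocks, it has the same Lipschitz bound with respect to $\dist$. The effective tuples of bounded weights have norm at most $B^3/2$.

\subsection{Proof of Theorem~\ref{thm:stable}}

First fix a large $X_0$ at which $\theta$ is regular and unsaturated, and let $\mathsf m$ be a design. By \eqref{eq:jet} and Lemma~\ref{lem:transfer},
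\[
\dist(\eta,\tilde\eta)\le\rho^C\,\|(F_\eta-F_{\tilde\eta})(X_0+\cdot)\|_{L^2(\mathsf m)}+\frac{B^C}\rho\dist(\eta,\tilde\eta).
\]
For $\rho$ a large enough power of $B$, the last term can be absorbed. Thus
\begin{equation}\label{eq:local}
\dist(\eta,\tilde\eta)\le\rho^C\,\|(F_\eta-F_{\tilde\eta})(X_0+\cdot)\|_{L^2(\mathsf m)} .
\end{equation}
By Lemma~\ref{lem:design}, this holds in particular on a random input bank of size $B^C$, chosen without knowledge of the weights.

Take $\mathsf m$ to be the standard Gaussian conditioned on the box, which has probability at least $1/2$. Then \eqref{eq:local} also holds for the unconditioned Gaussian. By Lemma~\ref{lem:regular}, Fubini's theorem, and Markov's inequality, outside an event of probability $4/B$ the weights are regular at three quarters or more of the large prompts. They are then both regular and unsaturated on a set of large prompts of mass at least $q/4$. Square \eqref{eq:local} and integrate over that set.\qed

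\subsection{Proof of Theorem~\ref{thm:learn}}

By Lemma~\ref{lem:regular}, we may assume that $\theta$ is regular at $X_0$. Keep the examples that fall in the box. With probability at least $1-2/(3B)$, their number $M'$ is at least $qM/2$, and the empirical measure of their displacements from $X_0$ is a design. Use this design in Lemma~\ref{lem:transfer}.

The map $\mathcal P$ is now polynomial regression followed by a known linear map. For a given $\eta'$, we can compute $\beta(\eta')$ by running the network on the retained prompts and on truncated power series. Applying $\mathcal P$ to the labels gives
\[
\mathcal PY=T_K(\eta)+\beta(\eta)+\xi,\qquad\mathbb E\bigl[|\xi|^2\mid\text{prompts}\bigr]\le\rho^C/M' .
\]
Let $\gamma_*=\varepsilon B^{-C}$ be small enough for the decoder to have error at most $\varepsilon$ at tolerance $\gamma_*$. By the choice of $M$, we have $|\xi|\le\gamma_*/2$ except with probability $1/(3B)$.

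The array $\mathcal PY$ is within $B^C/\rho+\gamma_*/2$ of $T_K(\eta)$, so the decoder applies to it. More generally, suppose an array is within $\gamma$ of $T_K(\eta)$, where $\gamma_*\le\gamma\le B^{-C}$. Decoding gives $\eta'$ with $\dist(\eta',\eta)\le B^C\gamma$. Then
\[
|\mathcal PY-\beta(\eta')-T_K(\eta)|\le\frac{B^C}\rho\gamma+\frac{\gamma_*}2\le\frac34\gamma .
\]
Repeat with the array $\mathcal PY-\beta(\eta')$. After $O(\log(B/\varepsilon))$ rounds the error is at most $\gamma_*$, and a final decoding gives $\hat\eta$.\qed

\subsection{Proof of Corollary~\ref{cor:tokens}}

After the region in Lemma~\ref{lem:analytic} is shrunk by a factor $B^{-C}$, the logits have imaginary parts at most $1/2$. So $(\mathsf p_1,\mathsf p_2)$ is holomorphic and bounded there, jointly in $(w,\eta,L)$. Lemma~\ref{lem:transfer} used only this property.

At $w=0$, every probability of the reference is at least $B^{-3}$. If the jet of the probabilities is known, then so is the jet of their logarithms. Centering gives the jet of $LF$. At $s=0$ we have $LF_1=Ly$, whose $1$-jet is $L$. Since the reference's $L$ is bounded below, applying $L^+$ makes $T_K(\eta)$ known. Proposition~\ref{prop:decoder} therefore extends to the pair $(\eta,L)$.

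The two preceding proofs now apply with the probabilities in place of $F$. Pinsker's inequality gives $|\mathsf p_a-\tilde{\mathsf p}_a|^2\le2\,\mathrm{KL}(\mathsf p_a\|\tilde{\mathsf p}_a)$. The indicator vector of a sampled token is a bounded unbiased estimate of $\mathsf p_a$.\qed

\section{The native spectrum and the scale restriction}\label{app:spectrum}

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Since $\varepsilon_0>0$, normalization and its derivative are bounded. Hence $D_\theta F$ is bounded uniformly in the prompt, on bounded sets of weights. The proof of Theorem~\ref{thm:stable} shows that $\theta$ is regular at some prompt. By (R2), its units are distinct, so the identity permutation realizes $\dist$ near $\eta$. Apply \eqref{eq:stable} to $\tilde\theta=\theta+t\dot\theta$ and let $t\to0$. Dominated convergence gives
\[
|D\pi\,\dot\theta|\le\rho^Cq^{-1/2}\|J\dot\theta\| .
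\]
As $J$ factors through $D\pi$, their kernels agree. It remains to study $D\pi$, which splits over the neurons and over the value and score parts of the groups.

Consider a product $XY$ whose factors have full rank, equal to their inner dimension. The kernel of its differential is $\{(XS,-SY)\}$, with $S$ an arbitrary square matrix. The differential composed with its adjoint is $E\mapsto EY^\top Y+XX^\top E$. So its positive singular values are at least the smaller of the least singular values of $X$ and $Y$.

This applies to $o_jv_j^\top$, whose factors have norm at least $B^{-C}$ by (R2), and gives one kernel direction per neuron. By (R4), it also applies to the stacked matrices $O_h$ of a group and their shared $V_h$. This gives $r^2$ kernel directions per group. On the gates $g_j$, the map $\pi$ is the identity.

For the scores of a group, let $X$ stack the matrices $Q_h^\top$ and let $Y=K_h$. The effective parameters are $XY$ and $X\Gamma Y$. Write a variation as $(XS,-SY)+\delta$, with $\delta$ orthogonal to all variations of the first kind. The variation of $XY$ gives $|\delta|\le B^C|D\pi\,\dot\theta|$. The variation of $X\Gamma Y$ is $X(S\Gamma-\Gamma S)Y$, up to an error $B^C|\delta|$. Thus $|S\Gamma-\Gamma S|\le B^C|D\pi\,\dot\theta|$.

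Since $\Gamma$ is normal, $S$ lies within $|S\Gamma-\Gamma S|/\Delta$ of a matrix that commutes with $\Gamma$. Such matrices give exactly the kernel, of dimension $c_\Gamma$. Altogether, $\dot\theta$ lies within $B^C\Delta^{-1}|D\pi\,\dot\theta|$ of $\ker D\pi$, and the dimensions add up as stated.\qed

\subsection{Proof of Proposition~\ref{prop:scale}}

Choose the mean weights as follows. In the first block, take $2d$ neurons $(g,v,o)=(\pm e_a,\pm e_a,\rho^3e_2)$, with equal signs in $g$ and $v$. Since $t\silu(t)-t\silu(-t)=t^2$, together they add $\rho^3|\hat x|^2e_2$. In the last block, take one neuron $(g,v,o)=(-\rho e_2,e_2,0)$. All other means are zero, and all standard deviations are $1/B$.

There are at most $\rho^C$ weights. By Markov's inequality, the perturbation has norm at most $\rho^CB^{-1/2}$ with probability at least $1-1/B$. For large $C'$, it changes each gate and each update by at most $1/(10N)$, at all normalized inputs. The weights are then bounded, and they are unsaturated at $X_0$.

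Suppose both tokens have norm in $[2,2\rho]$. Each enters the first feed-forward sublayer with norm at least $1$, so $|\hat x|^2\ge1/2$ there. It enters the last feed-forward sublayer as $\lambda e_2$ plus a vector of norm at most $2\rho+1$, where $\lambda\ge\rho^3/2$. The gate of the special neuron is therefore at most $-\rho/2$.

Obtain $\tilde\theta$ by adding $e_3$ to that neuron's vector $o$. The output changes by $O(\rho e^{-\rho/2})$ on these prompts. The other prompts have $|Z|>\rho/2$, which has probability at most $e^{-\rho^2/C}$, and all outputs are bounded. This gives the $L^2$ estimate. Finally, the change alters $W_j$ by $e_3v_j^\top$, of norm at least $1/2$. Matching this neuron with any other costs at least $\rho/2$ in the gate, so $\dist(\eta,\tilde\eta)\ge1/2$.\qed

\end{document}
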